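# Detecting Changes in Conditional Distributions under Covariate Shift: A Square Law between Testing and Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the detection of a change in the conditional distribution of a response when the covariate distribution may also shift. Detection requires a model for the shift or for the regression function, and known lower bounds treat particular models. We prove a bound for every such model with densities bounded above and below, leaving the other component unrestricted. Let $\delta_n$ be the smallest one-sided change detectable from $n$ observations, and let $\ell_N$ be the minimax $L^1$ error for learning the modelled function from $N$ observations. Then

$$\ell_{Cn^2}+n^{-1/2}\ \lesssim\ \delta_n\ \lesssim\ \ell_{n/8}+n^{-1/2}.$$

Thus detection requires learnability and saves at most a square root in sample size. Neither exponent of $n$ in the subscripts can be improved. No smoothness, convexity or symmetry is assumed. We also characterize the shift models under which every fixed change is eventually detected, and show that localization with oracle accuracy needs no such model.

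## 1 Introduction

Suppose that the rate of complications in a hospital rises. The treatment may have become worse, or the patients may have become sicker. Only the first explanation is a change in the conditional distribution of the outcome given the covariates.

Nie and Nicolae [1] proposed kernel scans and residual CUSUM statistics for conditional changes. Their theory keeps the covariate distribution fixed, which rules out the second explanation. When both explanations are allowed without restriction, no valid test has nontrivial power [2, 3].

The usual remedy is to learn a nuisance function. One either estimates the covariate density ratio and reweights, or estimates the regression function and takes residuals. Testing is often easier than estimation, however, so a model that cannot be learned might still allow detection. We determine how far this can go.

- **A square law.** If changes of size $\delta$ can be detected from $n$ observations, the modelled nuisance function can be learned to accuracy $O(\delta)$ from $O(n^2)$ observations (Theorem 5.1). This is our main result. It follows from a reduction that also applies to conditional independence tests and treatment effect estimators (Theorem 5.2).
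- **Fixed changes.** A shift model allows consistent detection of every fixed change exactly when the Hellinger distance between the covariate distributions admits shrinking confidence intervals (Theorem 5.3).
- **Localization.** A single procedure asymptotically localizes every fixed change as well as an oracle that knows both conditional distributions. It does so even when consistent detection is impossible (Theorem 5.4).

## 2 Problem Statement

Let $\mathcal X,\mathcal Y$ be standard Borel spaces, with $|\mathcal Y|\ge2$. Fix a probability measure $\mu$ on $\mathcal X$ and a constant $\kappa\ge2$. Let $\mathcal D$ be the set of $\mu$-densities with values in $[1/\kappa,\kappa]$.

We observe independent pairs $(x_t,y_t)$, $t=1,\dots,n$, with $n\ge16$. The density of $x_t$ is $p_0$ for $t\le\sigma^*$ and $p_1$ afterwards. The conditional distribution of $y_t$ given $x_t$ is $F^0$ for $t\le\tau^*$ and $F^1$ afterwards. Both times are unknown and lie in $[n_0,n-n_0]$, where $n_0=\lfloor n/4\rfloor$. The null hypothesis is $F^0=F^1$, $\mu$-almost everywhere.

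**Task I** is to detect and localize a fixed, arbitrary change $F^0\ne F^1$.

**Task II** is to detect a small increase in a conditional probability. Here $\mathcal Y=\{0,1\}$ and $f_b(x)=F^b(\{1\}\mid x)$. The alternative is

$$f_1\ge f_0,\qquad \int(f_1-f_0)\,d\mu\ge\delta. \tag{1}$$

Without covariate shift, comparing sample means solves Task II at $\delta\asymp n^{-1/2}$. Any further difficulty is therefore caused by the shift.

We consider two kinds of model. In each, $\Pi$ is an arbitrary nonempty family.

**Assumption S (the shift is modelled).** The pair $(p_0,p_1)$ belongs to $\Pi\subset\mathcal D^2$, and $F^0$ is unrestricted. The nuisance function is $\psi=w=p_1/p_0$. A learning sample of size $N$ consists of $N$ covariates from each density.

**Assumption R (the regression is modelled).** The pair $(p_0,f_0)$ belongs to $\Pi$, with $p_0\in\mathcal D$ and $1/(2\kappa)\le f_0\le1-1/(2\kappa)$. The density $p_1$ is arbitrary subject to $1/2\le p_1/p_0\le2$. The nuisance function is $\psi=f_0$. A learning sample consists of $N$ pairs drawn from $(p_0,f_0)$.

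The *detection boundary* $\delta_n$ is the infimum of those $\delta\in(0,1]$ for which some test of the null against (1) has both error probabilities at most $1/3$ throughout the model. We set $\delta_n=1$ if there is none. The *learning error* is

$$\ell_N=\inf\Big\{\epsilon>0:\ \text{some estimator has }\sup_{\Pi}\mathbb P\big(\|\hat\psi-\psi\|_{L^1(\mu)}>\epsilon\big)\le\tfrac14\Big\}.$$

Procedures may be randomized.

## 3 Related Work

**Unrestricted models.** Robins and Ritov [4] established an impossibility result for covariate adjustment. Shah and Peters [2] did so for conditional independence testing, and Lee, Cha and Kim [3] for conditional two-sample testing. Sutherland [5] treats pointwise guarantees. Tests based on estimated density ratios appear in [3, 6].

**Particular models.** The closest lower bounds are those of Robins et al. [7] for Hölder classes. They are attained by higher-order estimators when the design density is sufficiently regular [8]. Other results concern smooth conditional distributions [9], rough designs [10, 11], and neighbourhoods of pilot estimates [12, 13]. These arguments construct perturbations suited to the class. An arbitrary family need not contain such perturbations, and we use two posterior draws in their place.

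**Testing versus learning.** Quadratic relations between unconditional testing and estimation were identified for standard classes in [14] and for orthosymmetric convex Gaussian models in [15]. Refutation algorithms yield learners with polynomial overhead [16, 17]. To our knowledge, no relation valid for arbitrary nuisance families was known for conditional testing.

**Borrowed tools.** Our main proof uses an information pigeonhole argument related to pinning [18, 19], random binning [20], and splitting off a common minorant [21]. Theorem 5.3 builds on the topological view of testability [22] and on one-sided inference [23]. Theorem 5.4 is a conditional counterpart of Ritov's adaptation result [24].

## 4 Methodology

This section describes the procedures behind the upper bounds. They are trained on the first and last $n_0$ observations, which we call the end blocks.

### 4.1 Solution to Task II

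Split each end block into a training part and an evaluation part, each of size $\lfloor n/8\rfloor$. Fit $\hat\psi$ on the training data and clip it to the known range of $\psi$. Write $\hat{\mathbb E}_0,\hat{\mathbb E}_1$ for averages over the evaluation parts. Under Assumptions S and R respectively, reject for large values of

$$T_S=\hat{\mathbb E}_1[y]-\hat{\mathbb E}_0[\hat w(x)y],\qquad T_R=\hat{\mathbb E}_1[y-\hat f_0(x)]. \tag{2}$$

### 4.2 Localization in Task I

Choose nested finite partitions of $\mathcal X$ and $\mathcal Y$ that generate their $\sigma$-fields, with $o(n)$ product cells. Let $N_b(x,y)$ count the observations of end block $b$ in the product cell containing $(x,y)$. Define $N_b(x)$ in the same way using covariate cells. Set

$$\hat w(x)=\operatorname{clip}_{[\kappa^{-2},\kappa^2]}\frac{N_1(x)+1}{N_0(x)+1},\qquad \hat L(x,y)=\frac1{\hat w(x)}\,\frac{N_1(x,y)+1}{N_0(x,y)+1}. \tag{3}$$

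For $n_0\le t\le n-n_0$, define probability weights

$$\hat\omega(t)\propto\prod_{t<i\le n-n_0}\hat L(x_i,y_i),$$

and let $\hat\tau$ maximize $\hat\omega$.

## 5 Theory

Unless stated otherwise, $c,C>0$ depend only on $\kappa$.

### 5.1 Task II

**Theorem 5.1 (Square law).** *Under either Assumption S or Assumption R, for every family $\Pi$ and every $n\ge16$,*

$$c\big(\ell_{\lceil Cn^2\rceil}+n^{-1/2}\big)\ \le\ \delta_n\ \le\ C\big(\ell_{\lfloor n/8\rfloor}+n^{-1/2}\big).$$

*In particular:*

1. *$\delta_n\to0$ if and only if $\ell_N\to0$.*
2. *$\delta_n=O(n^{-1/2})$ is possible only if $\ell_N=O(N^{-1/4})$.*

*Proof.* See Section B.1. □

**Remark 5.1.** Proposition A.1 shows that both the quadratic and the linear relation between sample sizes occur. The rate $N^{-1/4}$ is familiar as a sufficient condition, imposed on both nuisance functions, in double machine learning [25]. Here it is a necessary condition on the modelled function when the other is unrestricted, whatever method is used.

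The lower bound comes from a general reduction. Let $(\mathcal Z,\nu)$ be a standard Borel probability space. Let $X:\mathcal Z\to\mathcal X$ and $A:\mathcal Z\to[0,1]$ be measurable, with $X\sim\mu$ under $\nu$. Let $\Pi$ be any family of $\nu$-densities with values in $[1/\kappa,\kappa]$, and put

$$a_\pi(x)=\mathbb E_\pi[A\mid X=x].$$

Write $P_{\pi,h}$ for the law of $(Z,B)$, where $Z\sim\pi$ and $B\mid Z\sim\operatorname{Bernoulli}(h(Z))$. Functions on $\mathcal X$ are regarded as functions on $\mathcal Z$ through $X$.

**Theorem 5.2 (Tests yield learners).** *Let $n^{-1/2}\le\delta\le1$ and $\eta=1/200$. Suppose a test based on $n$ independent copies of $(Z,B)$ satisfies the following for all $\pi,\pi'\in\Pi$, all $0\le s\le1/(2\kappa^2)$ and all measurable $G\subset\{a_\pi>a_{\pi'}\}$.*

1. *Under $P_{\pi,s1_G}$, it rejects with probability at most $\eta$.*
2. *Under $P_{\pi',s1_G\pi/\pi'}$, it rejects with probability at least $1-\eta$ whenever*
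$$s\int_G(a_\pi-a_{\pi'})\,d\mu\ge\delta. \tag{4}$$

*Then some estimator based on at most $Cn^2$ copies of $Z$ alone satisfies*

$$\sup_{\pi\in\Pi}\mathbb P_\pi\big(\|\hat a-a_\pi\|_{L^1(\mu)}>25\kappa^2\delta\big)\le\tfrac14.$$

*Proof.* See Section B.2. □

**Remark 5.2.** Under the first law, $B$ is independent of $Z$ given $X$. Under the second,

$$\mathbb E\operatorname{Cov}(A,B\mid X)=s\int1_G(a_\pi-a_{\pi'})\pi\,d\nu\ge\delta/\kappa.$$

The theorem therefore applies to every conditional independence test with uniform power against expected conditional covariance $\delta/\kappa$.

For a binary treatment $A$ and $\nu=\mu\otimes\text{Uniform}\{0,1\}$, the calculation (5) below shows that the average treatment effect is at least $c\delta$ under the second law. It is zero under the first. Estimating this effect to accuracy $\delta$ from $n$ observations, with no outcome model, thus requires that the propensity score be learnable to accuracy $O(\delta)$ from $O(n^2)$ observations.

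**Remark 5.3.** Gradual drift is covered by taking $Z=(U,X)$, with $U$ a time stamp, and $A=1\{U>\rho\}$. The expected conditional covariance is then $\mathbb E[1\{U>\rho\}(B-\mathbb E[B\mid X])]$. Up to normalization, this is the population residual contrast in Appendix A of [1].

The proof rests on an information count. We construct $n$ responses that depend on the true density only through an $O(n)$-bit summary. After a suitable number of preliminary observations, at most $Cn^2$, one further observation shares only $c/n$ nats with that summary. A test can then no longer tell whether the responses were built for the true density or for an independent posterior draw. The first case is a null. The second is an alternative unless the posterior has concentrated.

### 5.2 Task I

Write $H^2=\int(\sqrt{p_0}-\sqrt{p_1})^2d\mu$, and give $\mathcal D$ the weak topology of $L^2(\mu)$. In the next theorem, the densities and conditional distributions stay fixed as $n\to\infty$. The two break times may vary arbitrarily within their range.

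**Theorem 5.3 (Detection of fixed changes).** *Under Assumption S, the following are equivalent.*

1. *Some sequence of tests has error probability tending to zero under every null and every alternative.*
2. *For some $\alpha<\beta$, some sequence of tests has rejection probabilities whose limit superior is at most $\alpha$ under every null and at least $\beta$ under every alternative.*
3. *The family $\Pi$ is a countable union of relatively closed sets, on each of which $(p_0,p_1)\mapsto p_1/p_0$ is continuous into $L^1(\mu)$.*
4. *There are intervals, computed from the covariates, that under every member of $\Pi$ cover $H^2$ with probability tending to one and have length tending to zero in probability.*

*Proof.* See Section B.3. □

**Remark 5.4.** Let $\mu$ be Lebesgue measure on $[0,1]$ and $p_0=1$. Suppose $p_1$ equals $3/2$ on an unknown Borel set of measure $1/2$, and $1/2$ elsewhere. Then $H^2$ is known, so every fixed change is detectable despite the roughness of the shift.

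In contrast, detection fails when $p_1$ ranges over all continuous members of $\mathcal D$. By Baire's theorem, one of the sets in condition 3 would contain a relatively open ball in the uniform norm. It would then contain some $p$ and all $p+t\sin(2\pi jx)$, $j\ge1$, for some $t>0$. These converge to $p$ weakly but not in $L^1$.

Let $\omega$ be the posterior of $\tau^*$ under a uniform prior on its range, when $F^0,F^1$ and the covariate densities are known.

**Theorem 5.4 (Localization of fixed changes).** *Fix $F^0\ne F^1$. Let the covariates have arbitrary densities $p_{n,t}\in\mathcal D$ whose averages over each end block converge in $L^1(\mu)$. Then*

$$\sum_t|\hat\omega(t)-\omega(t)|\xrightarrow{p}0,\qquad \hat\tau-\tau^*=O_p(1).$$

*In particular, this holds for every $(p_0,p_1)\in\mathcal D^2$.*

*Proof.* See Section B.4. □

## 6 Discussion

In the models considered here, a conditional change can be uniformly distinguished from covariate shift only when the modelled nuisance function is learnable. Every lower bound for learning that function now gives a lower bound for detection.

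The results assume independent observations and two-sided density bounds. The learner in Theorem 5.2 need not be computationally efficient. Models that restrict both nuisance functions are covered only if they contain the two kinds of law used in that theorem.

## A Additional Theoretical Results

This section shows that Theorem 5.1 is sharp at both ends. We use Assumption S with $p_0=1-g$ and $p_1=1+g$, where $|g|\le1/2$ and $\int g\,d\mu=0$.

**Proposition A.1.** *Let $\mu$ be uniform.*

1. *On $[0,1]^d$, let $g$ range over the unit Hölder ball of order $\gamma\in(0,1]$. With constants depending on $d$ and $\gamma$,*
$$\ell_N\asymp N^{-\gamma/(2\gamma+d)},\qquad \delta_n\asymp\ell_{n^2}+n^{-1/2}.$$
*The same holds with $\gamma=1$ for the family of all coordinatewise nondecreasing $g$.*
2. *For every $k\ge18$, there is a family with $\ell_N=0$ for $N\ge Ck$ and $\delta_n\ge1/2$ for $n\le k-2$.*

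The Hölder rate is that of [7, 8] with outcome smoothness zero. It serves here to show that the general bound loses nothing.

*Proof.* (1) Partition the cube into $k$ equal subcubes, and let $g_k$ be the cell average of $g$. In both families, $\|g-g_k\|_1\le Ck^{-\gamma/d}$. Histograms give $\ell_N\le C(k^{-\gamma/d}+\sqrt{k/N})$, and optimizing $k$ gives the stated upper bound. The matching lower bound is the classical Fano bound from disjoint bumps [26, Chapter 2]. In the monotone case, add bumps of small Lipschitz constant to an increasing linear function.

Theorem 5.1 now gives the lower bound on $\delta_n$. For the upper bound, let $\hat g$ be half the difference of the two training histograms, so that $\mathbb E\hat g=g_k$. Use the second-order statistic

$$T=\hat{\mathbb E}_1[(1-\hat g)y]-\hat{\mathbb E}_0[(1+\hat g)y].$$

Its mean is

$$\int(1-g^2)(f_1-f_0)\,d\mu+\int(g-g_k)(p_0f_0+p_1f_1)\,d\mu.$$

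Given the training data, its variance is at most $C(1+\|\hat g\|_2^2)/n$, and $\mathbb E\|\hat g\|_2^2\le C(1+k/n)$. Its conditional mean is a constant plus a difference of averages of bounded independent variables, so it has variance at most $C/n$. Chebyshev's inequality yields

$$\delta_n\le C\big(k^{-\gamma/d}+\sqrt k/n+n^{-1/2}\big).$$

Take $k\asymp n^{2d/(2\gamma+d)}$.

(2) On $\mathbb F_2^k\times\mathbb F_2$, take $g_\theta(u,v)=\frac12(-1)^{v+\langle\theta,u\rangle}$, for $\theta\in\mathbb F_2^k$. These functions are orthogonal. By Hoeffding's inequality and a union bound, maximizing the empirical mean of $g_\theta$ under $p_1$ recovers $\theta$ from $Ck$ observations with probability at least $3/4$.

Now give $\theta$ the uniform prior and take $\sigma^*=\tau^*$. Compare the null $f_0=f_1=1\{g_\theta>0\}$ with the alternative $f_0=1/4$, $f_1=3/4$. When $u_1,\dots,u_n$ are linearly independent, the signs of $g_\theta(u_t,v_t)$ are independent and uniform under the prior. The two mixture densities then coincide. Linear dependence has probability at most $2^{n-k}\le1/4$ under either mixture. The two error probabilities therefore sum to at least $3/4$. □

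## B Technical Proofs

This section proves Theorems 5.1–5.4.

**Notations.** We write $I$ for mutual information, $\operatorname{KL}$ for relative entropy, and $\operatorname{TV}(U,V)$ for the total variation distance between the laws of $U$ and $V$.

### B.1 Proof of Theorem 5.1

*Proof.* **Upper bound.** Take $\epsilon=\ell_{\lfloor n/8\rfloor}+n^{-1/2}$ and an estimator with error at most $\epsilon$ with probability at least $3/4$. Given the training data, the means of the statistics in (2) are

$$\int(f_1-f_0)p_1\,d\mu+\int(w-\hat w)f_0p_0\,d\mu$$

and

$$\int(f_1-f_0)p_1\,d\mu+\int(f_0-\hat f_0)p_1\,d\mu.$$

The first term is zero under the null and at least $\delta/(2\kappa)$ under (1). The second has absolute value at most $2\kappa\epsilon$ when learning succeeds. The sampling error exceeds $Cn^{-1/2}$ with probability at most $1/12$. Thresholding at $\delta/(4\kappa)$ proves the bound.

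**The term $n^{-1/2}$.** Fix a member of $\Pi$. Take $f_0=1/2$ under Assumption S, or $p_1=p_0$ under Assumption R. For $\delta\le1/(4\kappa)$, the relative entropy between the data laws with $f_1=f_0+\delta$ and $f_1=f_0$ is at most $Cn\delta^2$. Pinsker's inequality gives $\delta_n\ge cn^{-1/2}$.

**The learning term.** Since $\ell_N\le\kappa^2$, we may assume $\delta_n\le1/(4\kappa^2)$. Choose a successful test at some $\delta\le2\delta_n$, and fix $\sigma^*=\tau^*=\lfloor n/2\rfloor$. A majority vote over a constant number of repetitions reduces its errors to $\eta/2$, using $O(n)$ observations from each period.

We apply Theorem 5.2 with $\mathcal Z=\mathcal X\times\{0,1\}$, with $\nu=\mu\otimes\text{Uniform}\{0,1\}$, and with $A$ the second coordinate. We use density bound $\kappa^2$ and separation $\delta'=\max(2\kappa^2\delta,n^{-1/2})\le1$.

*Under Assumption S,* put $\pi(x,b)=p_b(x)$, so that $a_\pi=p_1/(p_0+p_1)$. Treat $A$ as the period and $B$ as the response. The first law in Theorem 5.2 gives a null. The second gives covariate densities $p'_0,p'_1$ and regression functions $f_b=s1_Gp_b/p'_b$. These satisfy

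$$f_1-f_0=s1_G(a_\pi-a_{\pi'})\frac{(p_0+p_1)(p'_0+p'_1)}{p'_0p'_1}\ge\frac4{\kappa^2}\,s1_G(a_\pi-a_{\pi'}). \tag{5}$$

*Under Assumption R,* put $\pi(x,y)=2p_0(x)f_0(x)^y(1-f_0(x))^{1-y}$, so that $a_\pi=f_0$. Treat $A$ as the response. Use half of the draws as pre-change observations, ignoring $B$. Keep each remaining draw as a post-change observation with probability $(1+B)/2$.

Under the first law, selection depends only on $X$, so we obtain a null. Under the second, the pre-change pair is $(p'_0,f'_0)$. The post-change joint density is proportional to $\pi'+s1_G\pi$, and so

$$f_1-f'_0=\frac{s1_Gp_0(f_0-f'_0)}{p'_0+s1_Gp_0}\ge\frac2{3\kappa^2}\,s1_G(a_\pi-a_{\pi'}).$$

Under either law the covariate density ratio lies in $[2/3,3/2]$, as the model permits.

In both models, (4) with $\delta'$ implies (1) with $\delta$. From $C_0n$ draws, with $C_0$ a large integer constant, we obtain enough observations of each period except with probability $\eta/2$. Given the counts, these are independent draws from the stated laws. Theorem 5.2 therefore learns $a_\pi$ to accuracy $C\delta'\le C'\delta_n$ from $Cn^2$ copies of $Z$.

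Such copies can be simulated from a learning sample of the same size. Under Assumption S, the map $a\mapsto a/(1-a)$ is Lipschitz on the known range of $a_\pi$, so clipping and transforming $\hat a$ estimates $w$. Hence $\ell_{\lceil Cn^2\rceil}\le C\delta_n$ in both models. The two consequences follow because $\ell_N$ is nonincreasing. □

### B.2 Proof of Theorem 5.2

*Proof.* We use the following form of the minimax theorem [27]. For a dominated experiment, a compact metrizable action space and a bounded loss that is lower semicontinuous in the action, the minimax risk over randomized rules is attained. It equals the supremum of the Bayes risks over finitely supported priors.

Our action space is $\{a\in L^2(\mu):0\le a\le1\}$ with the weak topology. The loss $1\{\|a-a_\pi\|_1>25\kappa^2\delta\}$ is lower semicontinuous, because closed $L^1$ balls are weakly closed. It thus suffices to treat a finitely supported prior, with a sample size $N\le Cn^2$ that does not depend on the prior.

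Draw $\pi$ from the prior and $Z_1,\dots,Z_N$ independently from $\pi$. For a deterministic $m<N$ chosen in Step 2, draw $\pi'$ independently from the posterior given $Z_{\le m}$. We show that $a_{\pi'}$ has Bayes risk at most $1/4$.

**Step 1: a null and an alternative with the same responses.** Put

$$K=24\kappa^2,\qquad q=\lceil1/(\eta\delta)\rceil,\qquad \beta=\frac1{2\kappa},\qquad k_\pi=\lfloor a_\pi/\delta\rfloor,\qquad \tilde\pi=\frac{\pi-\beta}{1-\beta}.$$

The function $\tilde\pi$ is a density with values in $[\beta,2\kappa]$.

Let $R$ be independent of everything above and consist of the following independent variables:

- $\xi_1,\dots,\xi_q\sim\mu$;
- for each $i\le n$, a point $\zeta_i\sim\nu$, two uniform variables $V_i,V'_i$ on $[0,1]$, and a coin $c_i\sim\operatorname{Bernoulli}(\beta)$;
- the random functions used in Lemma B.1.

For a pair $(\pi,\pi')$, define

$$D=\int|k_\pi-k_{\pi'}|\,d\mu,\qquad \hat D=\frac1q\sum_{l=1}^q|k_\pi-k_{\pi'}|(\xi_l),\qquad J=\lfloor\log_2(1+\hat D/K)\rfloor.$$

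For a fixed pair, $\operatorname{Var}\hat D\le D/(\delta q)\le\eta D$. Since $4D\le(D+1)^2$, Chebyshev's inequality gives

$$\mathbb P\big(|\hat D-D|>(D+1)/2\big)\le\eta. \tag{6}$$

Set $G=\{k_\pi>k_{\pi'}\}\subset\{a_\pi>a_{\pi'}\}$ and $s=2^{-J}/(2\kappa^2)$. Define labels

$$\Lambda_i=1\{V'_i\le\pi(\zeta_i)/\kappa\}\;1\{V_i\le2^{-J}\}\;1_G(\zeta_i). \tag{7}$$

Given everything else, let $W$ and $W'$ be independent samples of size $n$ from $\tilde\pi$ and $\tilde\pi'$. Form a data set $\mathcal O$ whose $i$th observation is $(\zeta_i,\Lambda_i)$ if $c_i=1$, and $(W_i,0)$ otherwise. Form $\mathcal O'$ in the same way from $W'$.

Conditionally on $(\pi,\pi',\xi_1,\dots,\xi_q)$, each data set is i.i.d. The density of $Z$ is $\beta+(1-\beta)\tilde\pi=\pi$ in $\mathcal O$, and $\pi'$ in $\mathcal O'$. In both,

$$\mathbb P(Z\in dz,\ B=1)=\beta\,2^{-J}1_G\,\frac{\pi}{\kappa}\,d\nu=s1_G\pi\,d\nu.$$

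Thus $\mathcal O$ is drawn from the first law in the theorem and $\mathcal O'$ from the second.

**Step 2: the choice of $m$.** Let $S(\pi)$ be the summary from Lemma B.1, and put $T=(R,S(\pi),W)$. This variable does not involve $m$ or $\pi'$.

Compare the law of $T$ given $\pi$ with the product of the law of $R$, the uniform law on summaries, and $\nu^n$. The likelihood ratio is at most $e^{Cn}(2\kappa)^n$. Hence $I(\pi;T)\le C_1n$, where $C_1$ depends only on $\kappa$.

Given $\pi$, the variable $T$ is independent of $Z_{\le N}$. The chain rule and data processing give

$$\sum_{m=0}^{N-1}I(T;Z_{m+1}\mid Z_{\le m})=I(T;Z_{\le N})\le C_1n.$$

Choose an $m$ whose term is at most $C_1n/N$, and put $\bar\pi=\mathbb E[\pi\mid Z_{\le m}]$. This term equals

$$\mathbb E\operatorname{KL}\big(\mathbb E[\pi\mid T,Z_{\le m}]\,\big\|\,\bar\pi\big).$$

For densities bounded by $\kappa$, we have $\operatorname{KL}(p\|p')\ge\int(\sqrt p-\sqrt{p'})^2\ge\|p-p'\|_2^2/(4\kappa)$. Therefore

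$$\mathbb E\big\|\mathbb E[\pi\mid T,Z_{\le m}]-\bar\pi\big\|_{L^2(\nu)}^2\le4\kappa C_1n/N. \tag{8}$$

**Step 3: the two data sets are close.** Given everything else, let $W^0$ be an i.i.d. sample of size $n$ from $(\bar\pi-\beta)/(1-\beta)$. Write $U=(Z_{\le m},R,S(\pi))$.

The density of $W_i$ given $(U,W_{<i})$ is $(\mathbb E[\pi\mid U,W_{<i}]-\beta)/(1-\beta)$. Apply the chain rule and the bound $\operatorname{KL}\le\chi^2$. Since $\beta^{-1}(1-\beta)^{-2}\le8\kappa$,

$$\operatorname{KL}\big(\operatorname{law}(U,W)\,\big\|\,\operatorname{law}(U,W^0)\big)\le8\kappa\sum_{i=1}^n\mathbb E\big\|\mathbb E[\pi\mid U,W_{<i}]-\bar\pi\big\|_2^2\le\frac{32\kappa^2C_1n^2}{N}.$$

The last step uses (8) and Jensen's inequality, because $(U,W_{<i})$ is a function of $(T,Z_{\le m})$.

Take $N=\lceil16\kappa^2C_1n^2/\eta^2\rceil$. Pinsker's inequality bounds the total variation distance by $\eta$. Under both laws, $\pi'$ is generated from $Z_{\le m}$ by the same kernel. Adjoining it gives

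$$\operatorname{TV}\big((U,\pi',W),(U,\pi',W^0)\big)\le\eta. \tag{9}$$

By Lemma B.1, $\Lambda$ agrees with a function of $(U,\pi')$ except with probability $4\eta$. It follows that

$$\operatorname{TV}\big((R,\Lambda,W),(R,\Lambda,W^0)\big)\le9\eta.$$

Given $(Z_{\le m},R,W^0)$, the pairs $(\pi,W)$ and $(\pi',W')$ are exchangeable. Thus (9) also holds with their roles exchanged. The second decoder in Lemma B.1 then gives

$$\operatorname{TV}\big((R,\Lambda,W'),(R,\Lambda,W^0)\big)\le9\eta.$$

The data sets are the same function of $(R,\Lambda,W)$ and $(R,\Lambda,W')$. Hence

$$\operatorname{TV}(\mathcal O,\mathcal O')\le18\eta. \tag{10}$$

**Step 4: the posterior concentrates.** Let $E$ be the event that

$$D\ge K,\qquad \int(k_\pi-k_{\pi'})_+\,d\mu\ge D/2,\qquad |\hat D-D|\le(D+1)/2.$$

It is determined by $(\pi,\pi',\xi_1,\dots,\xi_q)$. Exchangeability and (6) give $\mathbb P(E)\ge\frac12\mathbb P(D\ge K)-\eta$.

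On $E$ we have $2^J\le1+2D/K\le3D/K$. On $G$ we have $a_\pi-a_{\pi'}\ge\delta(k_\pi-k_{\pi'}-1)$. Consequently, on $E$,

$$s\int_G(a_\pi-a_{\pi'})\,d\mu\ge\frac K{6\kappa^2D}\,\delta\Big(\frac D2-1\Big)\ge\frac{K\delta}{24\kappa^2}=\delta.$$

The test therefore rejects $\mathcal O'$ with probability at least $\mathbb P(E)-\eta$. It rejects $\mathcal O$ with probability at most $\eta$. By (10), $\mathbb P(E)\le20\eta$, and so

$$\mathbb P(D\ge K)\le42\eta<\tfrac14.$$

When $D<K$, we have $\|a_\pi-a_{\pi'}\|_1\le\delta(D+1)\le25\kappa^2\delta$. This proves the required bound on the Bayes risk. □

**Lemma B.1.** *There is a summary $S(\pi)$, depending only on $(\pi,R)$ and taking values in a fixed set of size at most $e^{Cn}$, with the following property. There are two decoders, one using $(S(\pi),\pi',R)$ and one using $(\pi,S(\pi'),R)$. For every fixed pair $(\pi,\pi')$, each recovers the vector $\Lambda$ in (7) with probability at least $1-4\eta$.*

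*Proof.* For integers $0\le j\le\log_2(1+1/\delta)$, put

$$I_j=\{i:V_i\le2^{-j}\},\qquad v_j(\pi)=\big(k_\pi(\zeta_i)1\{i\in I_j\}\big)_{i\le n}.$$

These indices include every possible value of $J$, and they satisfy $2^j\le2n$. Define

$$d_j=\lceil n2^{-j}/\eta\rceil,\qquad r=\lceil4Kn/\eta\rceil,\qquad L_j=2^{d_j}\binom{r+d_j}{d_j}.$$

At most $L_j$ integer vectors have $\ell^1$ norm at most $r$ and support inside a given set of at most $d_j$ coordinates. Moreover,

$$\log L_j\le d_j\log\big(2e(1+r/d_j)\big)\le C(j+1)2^{-j}n.$$

Include in $R$ independent, uniformly random functions

$$\chi_j:\{0,\dots,\lfloor1/\delta\rfloor\}^n\to\{1,\dots,L_j/\eta\}.$$

The summary $S(\pi)$ consists of three parts:

- the $n$ bits $M_i=1\{V'_i\le\pi(\zeta_i)/\kappa\}$;
- the $q$ values $k_\pi(\xi_l)$;
- the values $\chi_j(v_j(\pi))$ for all $j$.

Since $1/\delta\le\sqrt n$, the logarithm of the number of possible summaries is at most

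$$n\log2+q\log(1+1/\delta)+\sum_j\log(L_j/\eta)\le Cn.$$

The first decoder computes $\hat D$ and $J$. It lists all vectors in the domain of $\chi_J$ that are supported on $I_J$ and lie within $\ell^1$ distance $r$ of $v_J(\pi')$. It selects a listed vector with the recorded value of $\chi_J$, or the zero vector if there is none.

By (6), except with probability $\eta$ we have $D\le2\hat D+1\le4K2^J$. Condition on values of $\xi_1,\dots,\xi_q$ for which this holds. Then

$$\mathbb E|I_J|=n2^{-J},\qquad \mathbb E\|v_J(\pi)-v_J(\pi')\|_1=n2^{-J}D\le4Kn.$$

By Markov's inequality, except with probability $2\eta$ the list contains $v_J(\pi)$ and has at most $L_J$ members. The list is independent of the random functions. A wrong member therefore has the recorded value with probability at most $\eta$.

The decoder thus recovers $v_J(\pi)$ with probability at least $1-4\eta$. It then computes

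$$\Lambda_i=M_i\,1\{v_J(\pi)_i>v_J(\pi')_i\}.$$

The second decoder recovers $v_J(\pi')$ in the same way, since $D$ and $J$ are symmetric in the pair. It computes $M_i$ directly from $\pi$. □

### B.3 Proof of Theorem 5.3

*Proof.* Clearly 1 implies 2.

**2 implies 3.** Restrict to two response values and to $\sigma^*=\tau^*=\lfloor n/2\rfloor$. Write $\pi=(p_0,p_1)$ and $a=p_1/(p_0+p_1)$. Fix $\alpha'\in(\alpha,\beta)$.

For each $n$, the rejection probability is weakly continuous in the two joint densities of $(x,y)$. This holds because the densities are uniformly bounded and sums of product functions are dense in $L^1$ of the product space.

For each $\pi$, apply Baire's theorem to the complete space $L^1(\mu;[0,1])$. It gives an integer $j$ and a ball $O$, from a fixed countable base, such that the rejection probability under $(\pi,f,f)$ is at most $\alpha'$ for all $n\ge j$ and all $f\in O$. Let $\Pi_{j,O}$ consist of all members of $\Pi$ with this property. These countably many sets are relatively closed and cover $\Pi$.

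Suppose $\pi_i\to\pi$ within $\Pi_{j,O}$. Let $g$ be the centre of $O$. For a small fixed $t>0$, the functions

$$h_i=(1-t)g+t\,1\{a_i>a\}$$

all lie in $O$. Any subsequence has a further subsequence along which $h_ip_{b,i}\to f_bp_b$ weakly for $b=0,1$, with $0\le f_b\le1$. By continuity, the rejection probability under $(\pi,f_0,f_1)$ is at most $\alpha'$ for all $n\ge j$. Condition 2 forces $f_0=f_1$.

Since $(1-a)p_1=ap_0$, it follows that

$$\int h_i\big[(1-a)p_{1,i}-ap_{0,i}\big]\,d\mu\to0.$$

The same limit holds with $g$ in place of $h_i$, by weak convergence. The bracket equals $(a_i-a)(p_{0,i}+p_{1,i})$, so $\int(a_i-a)_+\,d\mu\to0$. The negative part is handled in the same way. Hence $a_i\to a$ in $L^1$, which is equivalent to convergence of the ratios.

**3 implies 4.** Enumerate the sets as $\Pi_1,\Pi_2,\dots$. On each of them,

$$H^2=2-2\int\sqrt{a(1-a)}\,(p_0+p_1)\,d\mu$$

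is continuous. Let $(C_l)$ be a countable generating algebra on $\mathcal X$. The weak topology on $\mathcal D^2$ is metrized by $\sum_{b,l}2^{-l}|\int_{C_l}(p_b-p'_b)\,d\mu|$.

Let $\mathcal C_n$ consist of the pairs within $n^{-1/4}$ of the empirical end-block distributions, with the sum truncated at $l\le n$. This set takes finitely many values, has diameter tending to zero, and contains the true pair with probability tending to one.

Take the first $\Pi_j$ that meets $\mathcal C_n$, and report the smallest closed interval containing the values of $H^2$ on the intersection. Report $[0,2]$ if there is no such set. The sets are relatively closed, so with probability tending to one the selected set is the first one containing the true pair. Coverage follows, and continuity gives vanishing length.

**4 implies 1.** Compute $\hat w$ as in (3) from the training parts, and put $v=\sqrt{\hat w}$. By Lemma B.2, $\hat w\to w$ in $L^1$ in probability. Define

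$$\Gamma=\int(vp_0+p_1/v)\,d\mu-2+H^2=\int\big(\sqrt{vp_0}-\sqrt{p_1/v}\big)^2d\mu.$$

Then $\Gamma\xrightarrow{p}0$ and $\|p_1-\hat wp_0\|_1\le2\kappa^2\sqrt\Gamma$.

Form $\hat\Gamma$ from the first expression by using evaluation averages, replacing $H^2$ by the upper end of its interval, and adding $n^{-1/4}$. Then $\hat\Gamma\xrightarrow{p}0$ and $\mathbb P(\hat\Gamma\ge\Gamma)\to1$.

Let $(E_l)$ be a countable generating algebra on $\mathcal X\times\mathcal Y$. Reject when

$$\sum_l2^{-l}\big|\hat{\mathbb E}_1[1_{E_l}]-\hat{\mathbb E}_0[\hat w1_{E_l}]\big|>2\kappa^2\sqrt{\hat\Gamma_+}+n^{-1/4}.$$

Under the null, the left side is at most $\|p_1-\hat wp_0\|_1+O_p(n^{-1/2})$. Under an alternative it converges to a positive limit, because the joint laws $p_1F^0$ and $p_1F^1$ differ. The right side tends to zero, so both errors vanish. □

### B.4 Proof of Theorem 5.4

*Proof.* Let $p_0,p_1\in\mathcal D$ be the limits of the end-block averages. Put

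$$Q_b(dx,dy)=\mu(dx)F^b(dy\mid x),\qquad Q=Q_0+Q_1,\qquad q_b=\frac{dQ_b}{dQ},\qquad L=\frac{q_1}{q_0}.$$

Apply Lemma B.2 to the pairs and to the covariates. It gives $\hat L\to L$ in $\mathbb P\otimes Q$-measure, with values in $[0,\infty]$.

If $N$ is a sum of independent Bernoulli variables with mean $\lambda>0$, then

$$\mathbb E(N+1)^{-1}=\int_0^1\mathbb Eu^N\,du\le\int_0^1e^{-\lambda(1-u)}\,du\le1/\lambda.$$

The expected count of the first end block in a cell $E$ is at least $n_0Q_0(E)/\kappa$. Independence of the blocks therefore gives $\mathbb E\int\hat L\,dQ_0\le\kappa^3(1+o(1))$. The same bound holds for $\mathbb E\int\hat L^{-1}dQ_1$. By uniform integrability,

$$\hat L^{1/2}\to L^{1/2}\ \text{ in }L^1(\mathbb P\otimes Q_0),\qquad \hat L^{-1/2}\to L^{-1/2}\ \text{ in }L^1(\mathbb P\otimes Q_1). \tag{11}$$

Set $\gamma=(2\kappa)^{-1}\int(\sqrt{q_0}-\sqrt{q_1})^2dQ>0$. Every $p\in\mathcal D$ satisfies $\int p\sqrt{q_0q_1}\,dQ\le1-\gamma$. By (11), on an end-block event of probability tending to one, the following holds simultaneously for all middle observations. The conditional mean of $\hat L^{1/2}$ before the change, and of $\hat L^{-1/2}$ after it, is at most $1-\gamma/2$.

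Put $\hat e(t)=\hat\omega(t)/\hat\omega(\tau^*)$ and $e(t)=\omega(t)/\omega(\tau^*)$. Each is a product over the observations between $t$ and $\tau^*$. On the event above, independence gives

$$\mathbb E\Big[\sum_{|t-\tau^*|>M}\sqrt{\hat e(t)}\ \Big|\ \text{end blocks}\Big]\le\frac4\gamma(1-\gamma/2)^M.$$

The same bound holds for $e$. The tails of both sequences are therefore small in probability for large $M$.

For fixed $M$, we have $\max_{|t-\tau^*|\le M}|\hat e(t)-e(t)|\xrightarrow{p}0$. This follows from (11), since each middle observation has law at most $\kappa Q_b$ for the appropriate $b$. Hence $\sum_t|\hat e(t)-e(t)|\xrightarrow{p}0$.

Both sequences equal one at $\tau^*$, so normalizing preserves this convergence. Finally, $\hat e(\hat\tau)\ge1$, and the tail bound gives $\hat\tau-\tau^*=O_p(1)$. □

**Lemma B.2.** *Let $Q$ be a finite measure. Consider two samples of $m\to\infty$ independent observations whose average $Q$-densities converge in $L^1$ to $r_0,r_1$, with $r_0+r_1>0$ almost everywhere. For nested generating partitions with $k=o(m)$ cells, the count ratio $(N_1+1)/(N_0+1)$ converges to $r_1/r_0$ in $\mathbb P\otimes Q$-measure, with values in $[0,\infty]$.*

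*Proof.* On each cell $E$ of positive measure, put $\hat r_b=(N_b(E)+1)/(mQ(E))$. By the Cauchy–Schwarz inequality, its expected $L^1(Q)$ distance from the cell average of $r_b$ is at most $\sqrt{k/m}+k/m+o(1)$. The cell averages converge to $r_b$ by martingale convergence. Division is continuous from $[0,\infty)^2\setminus\{0\}$ to $[0,\infty]$, which gives the claim. □
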